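# The shot cost of curl-free gradient estimation for variational quantum algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biased gradient estimators can save most of the measurement rounds required by the parameter shift rule. We ask whether the mean of such an estimator is still the gradient of some function, and what it costs to insist on this. The Bayesian estimator of Bittel, Watty and Kliesch has a curl whenever it beats the rescaled unbiased rule, and descent along its mean can then cycle forever. In the barren plateau ensemble, we determine the exact asymptotic cost of removing the curl when every shot serves one partial derivative. Beyond an explicit number of parameters, the entire Bayesian advantage is lost and the rescaled unbiased rule is optimal. If shots are shared between partial derivatives, removing the curl asymptotically costs at most a factor $e/2$. For the QAOA mixing generator it asymptotically costs nothing: sampling on a sphere of explicit radius is optimal among all linear estimators, and improves on the Bayesian estimator by a factor that diverges with the target accuracy.

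## 1 Introduction

Variational quantum algorithms (VQAs) minimize an expectation value over the parameters of a quantum circuit. The optimizer usually follows an estimated gradient, and estimating it consumes most of the measurement budget. For a generator of spectral width $\nu$, unbiased shift rules need a number of shots proportional to $\nu^2$, even if high frequencies hardly contribute to the cost function.

Bittel, Watty and Kliesch [1] showed how to avoid this expense. Their Bayesian linear gradient estimator (BLGE) accepts a systematic error on the frequencies that a prior marks as unimportant. It is designed for one partial derivative and then applied to each parameter in turn.

With a single parameter, the bias only replaces the cost function by a filtered version of it. With several parameters, each component of the estimate differentiates a *different* filtered function, so the optimizer may not be minimizing anything. The mean squared error does not detect this. We call an estimator *conservative* if its mean is always the gradient of some function, and we ask:

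> How much of the Bayesian advantage can a conservative estimator keep?

In this work, we answer this question in the barren plateau ensemble. Let $L$ be the number of parameters and $v$ the variance of the frequencies under the prior.

1. A coordinate-wise rule is conservative only if it is a multiple of an unbiased one. Every other such rule has periodic descent trajectories on some two-parameter cost function (Theorem 1).
2. If each shot serves one partial derivative, the optimal conservative cost is given by a one-dimensional extremal problem (Theorem 2). For $L\ge1.17\,\nu^2/v$, asymptotically nothing is gained over the rescaled unbiased rule. This holds although each shot may shift all parameters in an arbitrary way.
3. If shots may serve all partial derivatives at once, a conservative estimator is asymptotically within a factor $e/2$ of the best linear estimator (Theorem 3). For the QAOA mixer this factor tends to 1.

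As in Ref. [1], we consider linear estimators, periodic gates and shot noise only.

### 1.1 Related work

Unbiased shift rules for general spectra were derived in Ref. [2], and their variance was optimized in Refs. [3, 4]. Rescaled shift rules were studied in Ref. [5], and Gaussian process estimators in Ref. [6]. We take the error model, the 2-design prior and the comparison with the unbiased rule from Ref. [1].

Shifting all parameters at once is the idea behind SPSA [7]. For quantum circuits, Coyle et al. [8] compare random-direction estimators with a Cramér–Rao bound for small shifts, where the cost function can be linearized. Ohzeki [9] computes the Fourier response of SPSA at finite shifts. Our lower bounds allow arbitrary shifts and arbitrary bias.

Conservative estimators are classical in derivative-free optimization. Averaging over a box goes back to Gupal [10], and the spherical estimator is the one used by Flaxman, Kalai and McMahan [11]. The dimension dependence of such smoothing for Lipschitz functions is studied in Ref. [12]. These constructions are not ours. Our contribution is their optimal tuning and the matching lower bounds. To our knowledge, the optimal shot cost over all conservative estimators has not been considered before. The proof certifies this cost by a bounded vector field with prescribed divergence, as in continuous max-flow duality [13]. The main difficulty is that the field must be band-limited.

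### 1.2 Notation

We write $\mathbb T=\mathbb R/2\pi\mathbb Z$, and $|\cdot|$ for the Euclidean norm. The space $\mathcal T_n$ consists of the real trigonometric polynomials on $\mathbb T^n$ of degree at most $\nu$ in each variable. The vector $x^{(l)}$ is $x$ without its $l$-th entry.

## 2 Variational quantum algorithms

Let $U(\theta)=e^{-i\theta H}$ act on $\mathbb C^d$, where $H$ has integer eigenvalues whose differences fill $\{-\nu,\dots,\nu\}$, with $\nu\ge1$. A circuit with $L$ such gates has a cost function $G\in\mathcal T_L$. Every element of $\mathcal T_L$ arises from some circuit: let the gates act on separate registers, start in the uniform superposition of eigenvectors, and put the Fourier coefficients into the observable.

### Ergodic limit

We apply the 2-design assumption of Ref. [1] to all layers at once. Thus $G(\theta)=\langle\psi_\theta|O|\psi_\theta\rangle$ with $\operatorname{Tr}O=0$, $O\neq0$, and

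$$|\psi_\theta\rangle=V_LU(\theta_L)\cdots V_1U(\theta_1)V_0|0\rangle ,$$

where the $V_l$ are drawn independently from unitary 2-designs. Then

$$\langle G(\theta)G(\theta+x)\rangle=\frac{\sigma^2}{d}K_L(x),\qquad K_L(x)=\prod_{l=1}^L\kappa(x_l),\qquad \kappa(x)=\frac{|\operatorname{Tr}U(x)|^2-1}{d^2-1},\tag{1}$$

with $\sigma^2=\operatorname{Tr}[O^2]/(d+1)$.

Indeed, twirling $U(x)$ gives the depolarizing channel with parameter $\kappa(x)$ [14]. If $F$ is the fidelity of the two states, layer $l$ therefore multiplies the mean of $F-1/d$ by $\kappa(x_l)$. Averaging over $V_L$ gives the covariance $\operatorname{Tr}[O^2](F-1/d)/(d^2-1)$, and Eq. (1) follows. The mean single-shot variance is $\operatorname{Tr}[O^2]/d-\sigma^2/d=\sigma^2$.

We can write $\kappa(x)=\mathbb E\cos(\mu x)$, where the frequency $\mu$ has a symmetric distribution with full support on $\{-\nu,\dots,\nu\}$. We set

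$$v=\mathbb E\mu^2,\qquad \nu_{\rm eff}^2=\mathbb E\mu^4/v .$$

The latter is the squared effective spectral width of Ref. [1]. In expectations, $k\in\mathbb Z^L$ has independent entries distributed as $\mu$.

When $L\to\infty$, the generator may depend on $L$. We call a family of generators *regular* if, for some fixed $c>0$,

$$1-|\kappa(x)|\ge c\min\{1,vx^2\}\quad(|x|\le\pi),\qquad \nu_{\rm eff}^2\le v/c.\tag{2}$$

Since $\nu_{\rm eff}\ge1$, this implies $v\ge c$. Every fixed generator is regular, because $|\kappa(x)|<1$ for $0<|x|\le\pi$ and $1-\kappa(x)\sim vx^2/2$ near zero. Section 5 shows that the QAOA mixers form a regular family.

## 3 Gradient estimation approach

A linear estimator is described by a finite $\mathbb R^L$-valued measure $w$ on $\mathbb T^L$. Its mean is the vector field

$$g(\theta)=\int G(\theta+x)\,dw(x).$$

It is *conservative* if $g$ is a gradient on $\mathbb T^L$ for every $G\in\mathcal T_L$. The potential is then a trigonometric polynomial, so every trajectory of $\dot\theta=-g(\theta)$ converges by Łojasiewicz's theorem on analytic gradient flows [15].

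We take $w$ to be odd under $x\mapsto-x$. Passing to the odd part preserves conservativity and increases none of the errors below. The estimator then multiplies the Fourier mode $k$ by $i\,s(k)$, where $s(k)=\int\sin(k\cdot x)\,dw(x)$. Hence

$$w\text{ is conservative}\iff s(k)\text{ is a multiple of }k\text{ for all }k\in\{-\nu,\dots,\nu\}^L.\tag{3}$$

### 3.1 The statistical error

We distinguish two ways of spending $m$ shots.

- With *separate* shots, each outcome enters one component of the estimate, as in Refs. [1–5]. The relevant norm is $\|w\|_{\rm sep}=\sum_l\|w_l\|$, the sum of the total variations.
- With *shared* shots, each outcome is multiplied by an arbitrary vector. The relevant norm $\|w\|_{\rm sh}$ is the total variation with respect to the Euclidean norm.

In both cases we assign the statistical error $\sigma^2\|w\|^2/m$, following Ref. [1]. By Cauchy–Schwarz, no allocation chosen independently of the circuit does better. Conversely, drawing each shot independently in proportion to the weights gives at most $(1+1/d)$ times this value.

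### 3.2 The total error

Dividing the mean squared error by $\langle|\nabla G|^2\rangle=\sigma^2Lv/d$ gives the relative error

$$\mathcal E(w)=B(w)+\frac{\|w\|^2}{\beta L^2v},\qquad B(w)=\frac{\mathbb E|s(k)-k|^2}{Lv},\qquad \beta=\frac m{dL}.\tag{4}$$

Fix $\varepsilon\in(0,1)$ and a class of estimators closed under rescaling. We define its *overhead* $\Gamma$ by writing the infimum of the budgets that achieve $\mathcal E\le\varepsilon$ as

$$m=\Gamma\,dL\,\frac{1-\varepsilon}{\varepsilon}.$$

We write $\Gamma_{\rm sep}$ and $\Gamma_{\rm sh}$ for the classes of all estimators, and $\Gamma^{\rm con}_{\rm sep}$ and $\Gamma^{\rm con}_{\rm sh}$ for the conservative ones. The *signal* of an estimator is

$$I(w)=\mathbb E[k\cdot s(k)]=-\int\nabla K_L\cdot dw.\tag{5}$$

**Lemma 1.** (a) If $|I(w)|\le\gamma\|w\|$ throughout a class, then $\Gamma\ge v/\gamma^2$.

(b) If a sequence of estimators in the class has $B(w)\to0$, then $\Gamma\le(1+o(1))\|w\|^2/(L^2v)$.

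*Proof.* (a) Put $a=I(w)/(Lv)$. Cauchy–Schwarz gives $B\ge(1-a)^2$, so

$$\mathcal E\ge(1-a)^2+\frac{a^2v}{\gamma^2\beta}\ge\frac1{1+\gamma^2\beta/v}.$$

(b) The estimator $(1-\varepsilon)w$ has $B=\varepsilon^2+o(1)$. Now solve $\mathcal E=\varepsilon$ for $\beta$. ∎

The unbiased linear gradient estimator (ULGE) has $s(k)=k$ and $\|w_l\|=\nu$ [1, Theorem 2]. Its multiples therefore have overhead $\nu^2/v$.

## 4 Allocation methods

### 4.1 Coordinate-wise estimators

A coordinate-wise rule applies the same positions $x_i$ and scalar weights $u_i$ along every axis. Its response is $s_l(k)=s(k_l)$ with $s(\mu)=\sum_iu_i\sin(\mu x_i)$. The BLGE is the best rule of this form.

**Theorem 1.** Consider a coordinate-wise rule with $L\ge2$.

1. It is conservative if and only if $s(\mu)/\mu$ is constant on $\{1,\dots,\nu\}$. In particular, it is not conservative if it beats all multiples of the ULGE.
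2. If it is not conservative, there is a $G\in\mathcal T_2$ for which an open set of initial points gives periodic solutions of $\dot\theta=-g(\theta)$ with nonconstant cost.
3. For $\nu\ge4$ and the single position $x=\pi/(2\nu)$, there is a $G\in\mathcal T_2$ for which $g$ has no zero, so that no trajectory converges.

The rule in the last statement is the one shown in Ref. [1] to retain 97.5% of the relative correlation of the ULGE.

*Proof.* The equivalence in the first statement is Eq. (3). If $s(\mu)=a\mu$, then $\sum_i|u_i|\ge|s(\nu)|=|a|\nu$, so the rule is no better than $a$ times the ULGE.

For the second statement, choose $\mu,\mu'$ with $a=\mu's(\mu)-\mu s(\mu')\ne0$ and set

$$G=\sin\mu\theta_1\sin\mu'\theta_2-\sin\mu'\theta_1\sin\mu\theta_2 .$$

Then $g=a(\theta_2,-\theta_1)+O(|\theta|^3)$. Every trajectory starting in a small punctured neighborhood of the origin thus winds around it and meets the axis $\theta_1=0$ twice. The component $g_1$ is even in $\theta_1$ and $g_2$ is odd. Reflection in this axis combined with time reversal therefore maps solutions to solutions, so the trajectory is closed. The leading term of $G$ is a nonzero multiple of $\theta_1\theta_2(\theta_1^2-\theta_2^2)$, so $G$ takes both signs along it.

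For the third statement, take $G=\cos\phi+\sin2\phi$ with $\phi=\theta_1+2\theta_2$. Then

$$g=-\big(s(1),s(2)\big)\sin\phi+\big(s(2),s(4)\big)\cos2\phi .$$

The two vectors are independent, since $\sin x\sin4x-\sin^22x=2\sin x\sin2x\,(\cos2x-\cos x)\neq0$. The functions $\sin\phi$ and $\cos2\phi$ have no common zero. ∎

### 4.2 Conservative estimators with separate shots

One way to remove the curl is to smooth every parameter, whichever derivative is being measured. Independent jitter of size $x$ in all parameters reduces the signal by about $e^{-Lvx^2/2}$. The affordable jitter is thus of order $1/\Lambda$, where

$$\Lambda=\sqrt{vL}.$$

For $\Lambda\gg\nu$, this is too little to filter any frequency. General conservative estimators can also use correlated shifts and signed smoothing kernels. We show that they asymptotically gain nothing from this freedom.

For $b\in(0,\infty]$, let $\mathcal Z_b$ be the set of odd real trigonometric polynomials $\zeta$, of any period, with $\|\zeta\|_\infty\le1$ and all frequencies below $b$. For a probability measure $\rho$ on $\mathbb R$ with finite second moment $r(\rho)^2$, define

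$$W_b(\rho)=\sup_{\zeta\in\mathcal Z_b}\int\zeta'\,d\rho,\qquad \omega(b)=\inf_\rho\,e^{r(\rho)^2/2}\,W_b(\rho).\tag{6}$$

Symmetrizing $\rho$ changes neither $r$ nor $W_b$. Here $\rho$ is the rescaled jitter, and $W_b(\rho)$ is the cost of differentiating a function smoothed by it.

**Theorem 2.** Fix $\varepsilon\in(0,1)$. Let $L\to\infty$ along a regular family with $\nu/\sqrt{vL}\to b\in[0,\infty]$. Then

$$\Gamma^{\rm con}_{\rm sep}=(1+o(1))\times\begin{cases}\nu^2/v,&b=0,\\ L\,\omega(b)^2,&b>0.\end{cases}$$

The proof is given in Appendix A. In Appendix B we evaluate $\omega$ exactly for $b\le0.925$ and $b=\infty$, and to within 3% otherwise.

**Lemma 2.** We have $\min\{b,0.925\}\le\omega(b)\le\min\{b,\sqrt{e/3}\}$ and $\omega(\infty)=\sqrt{e/3}\approx0.952$.

Passing to subsequences on which $\nu/\Lambda$ converges gives the following.

**Corollary 1.** Along any regular family with $L\to\infty$,

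$$(1-o(1))\min\Big\{\frac{\nu^2}v,\,0.855\,L\Big\}\le\Gamma^{\rm con}_{\rm sep}\le(1+o(1))\min\Big\{\frac{\nu^2}v,\,0.907\,L\Big\}.$$

The rescaled ULGE is thus asymptotically optimal in this class if $L\ge1.17\,\nu^2/v$, and suboptimal if $L\le1.10\,\nu^2/v$.

### 4.3 Conservative estimators with shared shots

Let $X$ be uniform in the unit ball of $\mathbb R^L$, and put $T(z)=\mathbb E\cos(zX_1)$. For each shot, the *spherical estimator* draws a uniform unit vector $u$ and measures at $\theta+u/\sqrt v$. It multiplies the outcome by $L\sqrt v\,u/T(\sqrt L)$ and averages over the shots. It uses no property of the prior other than $v$.

**Theorem 3.** The spherical estimator is conservative and satisfies

$$B(w)\le\frac{e\,\nu_{\rm eff}^2}{vL},\qquad \frac{\|w\|_{\rm sh}^2}{L^2v}\le e .$$

Moreover, along a regular family with $L\to\infty$,

$$2(1-d^{-2})\le\Gamma_{\rm sh}\le\Gamma^{\rm con}_{\rm sh}\le e+o(1).$$

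The proof is given in Appendix C. The systematic error vanishes although the shift is large. The reason is that the filter depends only on $|k|$, which concentrates, so all typical modes are damped by the same factor.

## 5 Application to the QAOA mixer

Let $H=\frac12\sum_{i=1}^N(1-X_i)$, with $X_i$ the Pauli matrices, and use this generator in the ensemble of Section 2. Then $d=2^N$ and $\nu=N$. With $D=d^2/(d^2-1)$,

$$\kappa(x)=D\cos^{2N}(x/2)-(D-1),\qquad v=DN/2 .$$

This family is regular, since $-\frac13\le\kappa(x)\le e^{-Nx^2/4}$ for $|x|\le\pi$ and $\nu_{\rm eff}^2\le3v$.

**Corollary 2.** Let $N,L\to\infty$ at fixed $\varepsilon$.

1. Both $\Gamma_{\rm sh}$ and $\Gamma_{\rm sh}^{\rm con}$ converge to $e$.
2. If $L\ge2.34\,N$, then $\Gamma^{\rm con}_{\rm sep}=(2+o(1))N$.
3. The upper and lower limits of $\Gamma_{\rm sep}$, and those of the BLGE overhead, are asymptotic to $2\ln(1/\varepsilon)$ as $\varepsilon\to0$.

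The proof is given in Appendix D. The following table summarizes the result for $L\ge2.34\,N$.

| Shots | Required to be conservative? | Overhead | Attained by |
|---|---|---|---|
| separate | no | $\sim2\ln(1/\varepsilon)$ | BLGE |
| separate | yes | $2N$ | rescaled ULGE |
| shared | no | $e$ | rescaled spherical estimator |
| shared | yes | $e$ | rescaled spherical estimator |

## 6 Conclusion and outlook

With separate shots and many parameters, the advantage of Bayesian gradient estimation requires a mean field that is not a gradient. Sharing shots removes this conflict. For the QAOA mixer, the spherical estimator is conservative and needs a factor $2N/e$ fewer shots than the rescaled ULGE. At high accuracy it needs a factor $(2/e)\ln(1/\varepsilon)$ fewer than the BLGE. All budgets remain proportional to $d$, so the barren plateau itself persists.

Several questions remain open.

- We have no closed form for $\omega(b)$ on $(0.925,\infty)$. One would locate the threshold in Corollary 1 exactly.
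- The product covariance (1) is an idealization. In shallow circuits, locality may make conservative estimators cheaper.
- Our lower bounds concern linear estimators. Nonlinear processing of the measured bit strings may improve on them.

## References

1. L. Bittel, J. Watty, M. Kliesch, *Fast gradient estimation for variational quantum algorithms*, arXiv:2210.06484.
2. D. Wierichs, J. Izaac, C. Wang, C. Y.-Y. Lin, *General parameter-shift rules for quantum gradients*, Quantum 6, 677 (2022).
3. D. O. Theis, *Optimality of finite-support parameter shift rules for derivatives of variational quantum circuits*, arXiv:2112.14669.
4. L. Banchi, D. Branford, C. Waghela, *Overshifted parameter-shift rules*, arXiv:2510.05289.
5. A. Mari, T. R. Bromley, N. Killoran, *Estimating the gradient and higher-order derivatives on quantum hardware*, arXiv:2008.06517.
6. S. Pedrielli et al., *Bayesian parameter shift rule in variational quantum eigensolvers*, arXiv:2502.02625.
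7. J. C. Spall, IEEE Trans. Autom. Control 37, 332 (1992).
8. B. Coyle et al., *Adaptive directional gradients for parameterised quantum circuits*, arXiv:2606.09734.
9. M. Ohzeki, *Simultaneous perturbation as a spectral filter*, arXiv:2610.00201.
10. A. M. Gupal, *A method for the minimization of almost-differentiable functions*, Cybernetics 13, 115 (1977).
11. A. Flaxman, A. T. Kalai, H. B. McMahan, *Online convex optimization in the bandit setting*, SODA (2005).
12. J. C. Duchi, P. L. Bartlett, M. J. Wainwright, *Randomized smoothing for stochastic optimization*, SIAM J. Optim. 22, 674 (2012).
13. G. Strang, *Maximal flow through a domain*, Math. Program. 26, 123 (1983).
14. J. Emerson, R. Alicki, K. Życzkowski, J. Opt. B 7, S347 (2005).
15. S. Łojasiewicz, *Sur les trajectoires du gradient d'une fonction analytique*, Seminari di Geometria, Bologna (1984).

# Appendices

## A Proof of Theorem 2

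We will use that, by Taylor's theorem and Eq. (2),

$$\frac{\xi^2}2-\frac{\xi^4}{24cL}\le L\big(1-\kappa(\xi/\Lambda)\big)\le\frac{\xi^2}2 .\tag{7}$$

### A.1 The upper bound

For $b=0$ we use the ULGE. Otherwise fix $b'>b$, or $b'=\infty$ if $b=\infty$. Fix a symmetric $\rho$ with $W=W_{b'}(\rho)<\infty$, and put $r=r(\rho)$ and $\tau(\mu)=\int\cos(\mu\xi/\Lambda)\,d\rho(\xi)$.

For large $L$ we have $\nu/\Lambda<b'$. The functional $z\mapsto\int z'(\xi/\Lambda)\,d\rho(\xi)$ on odd $z\in\mathcal T_1$ then has norm at most $\Lambda W$ with respect to the supremum norm. By Hahn–Banach, there is an odd measure $u$ on $\mathbb T$ with

$$\|u\|\le\Lambda W,\qquad\int\sin(\mu x)\,du(x)=\mu\tau(\mu)\quad(|\mu|\le\nu).$$

Let $w_l$ be $e^{r^2/2}$ times the product of $u$ in coordinate $l$ and the law of $\xi/\Lambda$ in every other coordinate. Then $s(k)=e^{r^2/2}\,k\prod_j\tau(k_j)$, so $w$ is conservative.

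Put $y(\mu)=1-\tau(\mu)$, so that $0\le y\le\min\{2,r^2\mu^2/(2vL)\}$. Equation (7) and dominated convergence give $L\,\mathbb Ey\to r^2/2$. Equation (2) gives

$$\mathbb Ey^2\le\frac{r^4}{4cL^2},\qquad\frac{\mathbb E[\mu^2y^2]}v\le\frac{r^2}{cL}.$$

The first two moments of $\prod_{j\ge2}\tau(k_j)$ therefore tend to $e^{-r^2/2}$ and $e^{-r^2}$. This product is bounded by 1 in modulus and is independent of $k_1$. Hence

$$B(w)=\frac1v\,\mathbb E\Big[k_1^2\Big(e^{r^2/2}\prod_j\tau(k_j)-1\Big)^2\Big]\to0 .$$

Lemma 1(b) gives $\limsup\Gamma^{\rm con}_{\rm sep}/L\le e^{r^2}W^2$. Optimizing over $\rho$ gives the bound $\omega(b')^2$. For finite $b$, contracting $\rho$ by the factor $b/b'$ shows that $\omega(b')\le(b'/b)\,\omega(b)$, and we let $b'\downarrow b$.

### A.2 The dual problem

Put $n=L-1$. On $\mathcal T_n$, define the seminorm

$$\|F\|_*=\inf\Big\{\max_l\|Z_l\|_\infty+\frac{\|R\|_\infty}{\sqrt v}\ :\ F=\frac1n\operatorname{div}Z+R,\quad Z_l,R\in\mathcal T_n\Big\}.$$

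**Lemma 3.** $\Gamma^{\rm con}_{\rm sep}\ge1/(v\|K_n\|_*^2)$.

*Proof.* Let $K_n=\frac1n\operatorname{div}Z+R$. For $j\in\{1,\dots,L\}$, let $Z^j$ be the field $Z$ written in the variables $x^{(j)}$, with components indexed by $l\ne j$. Define

$$Y_l=-\frac1n\sum_{j\ne l}\kappa''(x_j)\,Z^j_l-\kappa'(x_l)\,R(x^{(l)})\in\mathcal T_L .$$

Then $\operatorname{div}Y=-\sum_j\kappa''(x_j)K_n(x^{(j)})=-\Delta K_L$. So $Y+\nabla K_L$ is divergence-free, and its Fourier coefficient at $k$ is orthogonal to $k$. By Eq. (3), it integrates to zero against every conservative $w$.

Equation (5) now gives $I(w)=\int Y\cdot dw$. Since $|\kappa''|\le v$ and $|\kappa'|\le\sqrt v$, we obtain $|I(w)|\le v\|K_n\|_*\|w\|_{\rm sep}$. Apply Lemma 1(a). ∎

### A.3 Band-limited symmetric functions

We would like $Z$ to depend nonlinearly on empirical means $\bar h(x)=\frac1n\sum_jh(x_j)$. Products of such means exceed the degree $\nu$, so we use a substitute. For $h_1,\dots,h_a\in\mathcal T_1$ and $a\le n$, let

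$$[h_1,\dots,h_a]_n(x)=\operatorname*{average}_{j_1,\dots,j_a\text{ distinct}}\ \prod_{i=1}^ah_i(x_{j_i})\prod_{j\notin\{j_1,\dots,j_a\}}\kappa(x_j).$$

This bracket lies in $\mathcal T_n$ and is symmetric and multilinear in its arguments. The empty bracket is $K_n$, and an argument equal to $\kappa$ can be deleted. For $z\in\mathcal T_1$ and $a<n$,

$$[z',h_1,\dots,h_a]_n=\frac1n\sum_l\partial_l\Big(z(x_l)\,[h_1,\dots,h_a]_{n-1}(x^{(l)})\Big).\tag{8}$$

**Lemma 4.** (a) If $|h_i|\le C_i(1-|\kappa|)$ for all $i$, then $\|[h_1,\dots,h_a]_n\|_\infty\le\binom na^{-1}\prod_iC_i$.

(b) For fixed $a$ and uniformly bounded $h_i$, we have $[h_1,\dots,h_a]_n=K_n\prod_i\bar h_i+O(1/n)$ uniformly on $\mathbb T^n$.

*Proof.* Put $p_j=1-|\kappa(x_j)|\in[0,1]$. Statement (a) holds because $\sum_{|J|=a}\prod_{j\in J}p_j\prod_{j\notin J}(1-p_j)\le1$.

For (b), put $\Sigma=\sum_jp_j$. Equation (2) gives $1-\kappa(x_j)\le2p_j/c$. In the term with index set $J$, insert the missing factors $\kappa(x_j)$ for $j\in J$. This changes the term by $O\big(e^{a-\Sigma}\sum_{j\in J}p_j\big)$. The average change is $O(\Sigma e^{-\Sigma}/n)=O(1/n)$. We can now factor out $K_n$. Allowing repeated indices in the remaining average costs another $O(1/n)$. ∎

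**Lemma 5.** There are $C$ and $\alpha_0\in(0,1)$, depending only on $c$, with the following property. For large $L$ and every integer $M$ with $\sqrt v\le M\le\min\{\nu,\alpha_0\Lambda\}$,

$$\big\|K_n-[\cos Mx]_n\big\|_*\le CM/\Lambda^2 .$$

*Proof.* Let $A\ge1$ be the least integer with $M/2^A<\sqrt v$. Since $2^{A-1}\le\sqrt L$, we have $A\le n-1$ for large $L$.

For $0\le i<A$, set $M_i=\lceil M/2^i\rceil\le\nu$ and $h_i=\kappa-\cos(M_ix)$. As $v\ge c$, we have $\sqrt v\le M_i\le(1+c^{-1/2})M/2^i$. Hence, for $|x|\le\pi$,

$$|h_i|\le2\min\{1,vx^2\}+2\min\{1,M_i^2x^2\}\le C'\,4^{-i}\,\frac{M^2}v\,(1-|\kappa|),$$

where $C'$ depends only on $c$.

Let $F_a=[h_0,\dots,h_{a-1}]$ for $1\le a\le A$. We combine Lemma 4(a) with $\binom{n-1}a\ge(L/2a)^a$ and $a\le2^{a-1}$. In both $n$ and $n-1$ variables, this gives

$$\|F_a\|_\infty\le\Big(\frac{2aC'M^2}{vL}\Big)^a2^{-a(a-1)}\le\Big(\frac{2C'M^2}{\Lambda^2}\Big)^a .$$

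We have $F_1=K_n-[\cos Mx]_n$. For $a<A$, inserting the argument $\kappa=\cos(M_ax)+h_a$ gives

$$F_a=[\cos M_ax,h_0,\dots,h_{a-1}]+F_{a+1}.$$

We treat each cosine term by Eq. (8) with $z=\sin(M_ax)/M_a$, and use $F_A$ as the remainder $R$. Since $1/M_a\le2^a/M$ and $1/\sqrt v\le2^A/M$,

$$\|F_1\|_*\le\frac1M\sum_{a=1}^A\Big(\frac{4C'M^2}{\Lambda^2}\Big)^a\le\frac{8C'M}{\Lambda^2},$$

provided that $8C'\alpha_0^2\le1$. ∎

### A.4 The lower bound for $b=0$

Equation (8) gives $\|[\cos\nu x]_n\|_*\le1/\nu$. Lemma 5 with $M=\nu$ then gives

$$\|K_n\|_*\le\frac1\nu\Big(1+\frac{C\nu^2}{\Lambda^2}\Big).$$

By Lemma 3, $\Gamma^{\rm con}_{\rm sep}\ge(1-o(1))\nu^2/v$.

### A.5 The lower bound for $b>0$

Fix $0<\omega'<\omega(b)$ and $0<\alpha<\min\{b,\alpha_0\}$, and put $\delta=\alpha^2$.

**Step 1: finitely many test functions suffice.** The set $\mathcal P$ of probability measures with $r(\rho)^2\le2\ln(1/\delta)$ is weakly compact, and $r$ is lower semicontinuous. The sets

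$$\Big\{\rho\in\mathcal P:\int\zeta'd\rho>\omega'e^{-r(\rho)^2/2}\Big\},\qquad\zeta\in\mathcal Z_b,$$

are therefore relatively open. They cover $\mathcal P$ by Eq. (6). Let $\zeta_1,\dots,\zeta_p$ give a finite subcover.

Since $\Lambda\to\infty$, we can choose $\Lambda_i=(1+o(1))\Lambda$ such that $z_i(x)=\zeta_i(\Lambda_ix)$ is $2\pi$-periodic. The frequencies of $\zeta_i$ are strictly below $b$, so $z_i\in\mathcal T_1$ for large $L$. The functions $h_i=z_i'/\Lambda_i$ are bounded independently of $L$.

**Step 2: they dominate the covariance.** Write $K=K_{n-1}$, and take empirical means over $n-1$ variables. We claim that, for large $L$ and all $x\in\mathbb T^{n-1}$,

$$|K(x)|\ge\delta\quad\Longrightarrow\quad\max_i\bar h_i(x)\ge\omega'|K(x)|.\tag{9}$$

Suppose that this fails along a sequence of points with $L\to\infty$. Let $\rho_L$ be the empirical measure of the numbers $\Lambda x_j$, with $x_j\in(-\pi,\pi]$. For fixed $S>0$,

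$$L\big(1-|\kappa(\xi/\Lambda)|\big)\ge\min\{\xi^2/2,S\}-o(1)$$

uniformly in $|\xi|\le\pi\Lambda$. This follows from Eq. (7) if $\xi^2\le S/c$, and from Eq. (2) otherwise. Consequently,

$$\ln(1/\delta)\ge-\ln|K(x)|\ge\int\min\{\xi^2/2,S\}\,d\rho_L-o(1).$$

As $S$ is arbitrary, the measures $\rho_L$ are tight. Along a subsequence, $\rho_L\to\rho$ weakly and $|K(x)|\to K_\infty$. Letting $S\to\infty$ gives $\delta\le K_\infty\le e^{-r(\rho)^2/2}$, so $\rho\in\mathcal P$. For some $i$ we then have

$$\bar h_i(x)\to\int\zeta_i'\,d\rho>\omega'K_\infty ,$$

which is a contradiction.

**Step 3: a polynomial partition of unity.** Choose an even integer $Q\ge2$ with $p^{1/Q}\le1+\alpha$. For $y\in\mathbb R^p$, define the continuous functions

$$\varphi_i(y)=\frac{y_i^{Q-1}}{\max\{\|y\|_Q,\omega'\delta\}^Q}.$$

At $y=(\bar h_1(x),\dots,\bar h_p(x))$, Eq. (9) gives $\omega'|K|\le\max\{\|y\|_Q,\omega'\delta\}$. By Hölder's inequality, $|K|\sum_i|\varphi_i|\le(1+\alpha)/\omega'$. Moreover, $1-\sum_iy_i\varphi_i$ lies in $[0,1]$ and vanishes whenever $|K|\ge\delta$.

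These points $y$ lie in a fixed cube. By the Weierstrass theorem, there are polynomials $P_1,\dots,P_p$, independent of $L$, such that at all these points

$$|K|\sum_{i=1}^p|P_i|\le\frac{1+2\alpha}{\omega'},\qquad|K|\,|P_0|\le2\delta,\qquad\text{where }P_0=1-\sum_{i=1}^py_iP_i.\tag{10}$$

**Step 4: the vector field.** Let $M=\lceil\alpha\Lambda\rceil$, which satisfies the hypotheses of Lemma 5 for large $L$. Put $h_0=\cos Mx$. For a polynomial $P$ in $y_0,\dots,y_p$, define $[P]$ by extending $y_{i_1}\cdots y_{i_a}\mapsto[h_{i_1},\dots,h_{i_a}]$ linearly.

Apply this map to the polynomial identity $y_0=y_0P_0+\sum_{i\ge1}y_i\,y_0P_i$. Equation (8) then gives the exact identity $[h_0]_n=\frac1n\operatorname{div}Z$, where

$$Z_l=\frac{\sin Mx_l}M\,[P_0]_{n-1}(x^{(l)})+\sum_{i=1}^p\frac{z_i(x_l)}{\Lambda_i}\,[y_0P_i]_{n-1}(x^{(l)})\in\mathcal T_n .$$

By Lemma 4(b), Eq. (10) and $|\bar h_0|\le1$,

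$$\Lambda\|Z_l\|_\infty\le\frac{2\delta}\alpha+\frac{1+2\alpha}{\omega'}+o(1).$$

Adding the error from Lemma 5 yields

$$\limsup\Lambda\|K_n\|_*\le\frac{1+2\alpha}{\omega'}+(2+C)\alpha .$$

Let $\alpha\downarrow0$ and $\omega'\uparrow\omega(b)$. Lemma 3 gives $\liminf\Gamma^{\rm con}_{\rm sep}/L\ge\omega(b)^2$. ∎

## B Proof of Lemma 2

For the point mass at zero, Bernstein's inequality gives $W_b\le b$. For the uniform distribution on $[-\sqrt3,\sqrt3]$, we have $r=1$ and $W_b\le1/\sqrt3$. This proves the upper bounds.

For the lower bound, test with $\zeta=\sin M\xi$. The function $u\mapsto\cos(\min\{\sqrt u,\pi\})$ is convex and lies below $\cos\sqrt u$. Jensen's inequality therefore gives

$$W_b(\rho)\ge M\cos(Mr)\qquad(0<M<b,\ Mr\le\pi).$$

A version of this cosine inequality appears in the proof of Lemma 1 of Ref. [1].

Put $y=0.86$, $b_0=\sqrt e\,y\cos y>0.925$ and $b_1=\min\{b,b_0\}$. If $b_1r\ge y$, let $M\uparrow y/r$. Since $e^{r^2/2}/r\ge\sqrt e$, we obtain $e^{r^2/2}W_b\ge b_0$.

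If $b_1r<y$, let $M\uparrow b_1$. The function $-\ln(\cos t)/t^2$ increases on $(0,\pi/2)$, and $-u^2\ln u\le1/(2e)$. Hence

$$-\ln\cos(b_1r)\le-\frac{b_0^2r^2}{y^2}\ln\cos y=-e\,r^2\cos^2y\,\ln\cos y\le\frac{r^2}2 ,$$

so $e^{r^2/2}W_b\ge b_1$.

Finally, let $b=\infty$. If $r=0$, then $W_\infty=\infty$. Otherwise put $a=\sqrt3\,r$ and $u=\xi/a$. Define $\zeta=(3u-u^3)/2$ for $|u|\le1$, and extend it periodically by reflection in $u=\pm1$. This function is $C^1$ and bounded by 1, and

$$\zeta'(\xi)\ge\frac3{2a}(1-u^2)\qquad\text{for all }\xi.$$

Indeed, the difference is $3(|u|-1)^2/a$ for $1\le|u|\le3$, and the inequality is immediate beyond that range. Thus $\int\zeta'd\rho\ge1/a$. The Fejér means of $\zeta$ belong to $\mathcal Z_\infty$ and converge in $C^1$. Therefore $e^{r^2/2}W_\infty\ge e^{r^2/2}/(\sqrt3\,r)\ge\sqrt{e/3}$. ∎

## C Proof of Theorem 3

### C.1 The spherical estimator

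The moments $\mathbb EX_1^{2j}=(2j-1)!!/\prod_{i=1}^j(L+2i)$ give

$$T(\sqrt L)-e^{-1/2}=\sum_{j\ge1}(-1)^{j+1}\frac{1-c_j}{2^jj!},\qquad c_j=\prod_{i=1}^j\frac L{L+2i}.$$

Since $1-c_j\ge2j/(L+2j)$, we have

$$1-c_{j+1}\le1-c_j+\frac{2j+2}{L+2j+2}\le3(1-c_j).$$

The terms of the alternating series thus decrease, and $T(\sqrt L)\ge e^{-1/2}$. It follows that $\|w\|_{\rm sh}\le L\sqrt{ev}$.

By the divergence theorem, $L\sqrt v\,\mathbb E[u\,G(\theta+u/\sqrt v)]=\nabla\,\mathbb E\,G(\theta+X/\sqrt v)$. The estimator is therefore conservative, with

$$s(k)=k\,\frac{T(|k|/\sqrt v)}{T(\sqrt L)}.$$

Put $y=|k|^2/(Lv)$, which has mean 1. Since $|T'|\le\mathbb E|X_1|\le L^{-1/2}$,

$$B(w)\le e\,\mathbb E\big[y(\sqrt y-1)^2\big]\le e\,\mathbb E(y-1)^2\le\frac{e\,\nu_{\rm eff}^2}{vL}.$$

Lemma 1(b) now gives $\Gamma^{\rm con}_{\rm sh}\le e+o(1)$.

### C.2 The lower bound

By Eq. (5) and Lemma 1(a),

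$$\Gamma_{\rm sh}\ge v/\sup_x|\nabla K_L(x)|^2.\tag{11}$$

Let $D=d^2/(d^2-1)$, $\eta=D-1$ and $f=|\operatorname{Tr}U(x)/d|^2$, so that $\kappa=Df-\eta$. Let $\lambda$ be a uniformly drawn eigenvalue of $H$, centered to have mean zero. Then $v=2D\,\mathbb E\lambda^2$ and $f=|\chi|^2$ with $\chi=\mathbb Ee^{-i\lambda x}$.

Cauchy–Schwarz applied to $\chi'=-i\,\mathbb E[\lambda(e^{-i\lambda x}-\chi)]$ gives the Mandelstam–Tamm inequality $f'^2\le4f(1-f)\,\mathbb E\lambda^2$. In terms of $\kappa$,

$$\kappa'^2\le\frac{2v}D(\kappa+\eta)(1-\kappa)\le\frac{2v}D(|\kappa|+\eta)(1-|\kappa|).\tag{12}$$

Put $a_j=|\kappa(x_j)|$ and $P=\prod_ja_j$. Then

$$|\nabla K_L|^2\le\frac{2v}D(P+\eta)\sum_l(1-a_l)\prod_{j\ne l}a_j\le\frac{2v}D(P+\eta)(1-P)\le\frac{Dv}2.\tag{13}$$

The middle step bounds the probability that exactly one of several independent events occurs by the probability that at least one does. Hence $\Gamma_{\rm sh}\ge2/D=2(1-d^{-2})$. ∎

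## D Proof of Corollary 2

**Statement 1.** Let $N\ge2$, so that $\eta\le1/15$. Suppose first that all $\kappa(x_j)\ge0$. We use $\kappa\le f=\cos^{2N}(x/2)$ and $\kappa'=Df'$. With $y_j=\tan^2(x_j/2)$,

$$|\nabla K_L|^2\le\frac{D^2N^2\sum_jy_j}{\prod_j(1+y_j)^{2N}}\le\max_{y\ge0}\frac{D^2N^2y}{(1+y)^{2N}}=Dv\Big(1-\frac1{2N}\Big)^{2N-1}.$$

If instead $\kappa(x_i)<0$ for some $i$, then $|\kappa(x_i)|\le\eta$. Equations (12) and (13) give $|\nabla K_L|^2\le2\eta v+\eta^2Dv/2\le v/5$.

By Eq. (11), we conclude that $\Gamma_{\rm sh}\ge e^{1-1/(2N)}/D$. Theorem 3 supplies the matching upper bound.

**Statement 2.** This is Corollary 1 with $\nu^2/v=2N/D$.

**Statement 3.** As $N\to\infty$, the variable $\mu/\sqrt v$ converges in law to a standard normal variable $Z$, and its fourth moments stay bounded.

For any estimator with separate shots, $|s_l(k)|\le\|w_l\|$. With $a=\|w\|_{\rm sep}/(L\sqrt v)$, convexity gives

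$$\mathcal E(w)\ge\mathbb E\big(|\mu|/\sqrt v-a\big)_+^2+a^2/\beta .$$

Define $a_\varepsilon$ by $\mathbb E(|Z|-a_\varepsilon)_+^2=\varepsilon$. Then $\mathcal E\le\varepsilon$ forces $a\ge a_\varepsilon-o(1)$ and $\beta\ge a^2/\varepsilon$. Thus $\liminf\Gamma_{\rm sep}\ge a_\varepsilon^2$, and $a_\varepsilon^2\sim2\ln(1/\varepsilon)$.

Conversely, apply the unbiased rule for the smaller width $\nu_0=\lceil a\sqrt v\rceil$ in each coordinate. It has norm $\nu_0$, is exact for $|\mu|\le\nu_0$, and satisfies $|s(\mu)-\mu|\le2|\mu|$ otherwise. In the limit, its error is at most

$$4\,\mathbb E\big[Z^2\,\mathbf 1_{|Z|>a}\big]+a^2/\beta .$$

For small $\varepsilon$, choose $a$ so that the first term equals $\varepsilon/\ln(1/\varepsilon)$. Then $a^2\sim2\ln(1/\varepsilon)$, and the overhead is at most $(1+o(1))a^2$. The BLGE is at least as good as this coordinate-wise rule, and its overhead is at least $\Gamma_{\rm sep}$. ∎
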